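# The complexity of multi-stage Economic Lot-Sizing in continuous time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lot-sizing for $m$ production stages in series when orders may be placed at any real time. Setup costs are constant, while the demand and the echelon holding costs are arbitrary nonnegative integrable functions accessed through oracles. In discrete time this problem is solvable exactly in polynomial time. For one stage in continuous time, Telha and Van Vyve obtained a $(1+\epsilon)$-approximation with a number of oracle calls polynomial in $1/\epsilon$ and $N=\mathbf{OPT}/K_{\min}$.

We give an approximation scheme for any number of stages that makes $2^{O(\epsilon^{-1}\log\epsilon^{-1})}(mN)^{O(1)}$ calls. We prove that this is nearly optimal: every scheme, even a randomized one, that makes $f(\epsilon)(mN)^{O(1)}$ calls has $f(\epsilon)=2^{\Omega(1/\epsilon)}$.

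The rates in the hard instances have a range that is doubly exponential in $1/\epsilon$, and we show that a huge range is necessary. For a broad class of multi-item models without lead times, backlogging or limits on production rates, all plans with at most $n$ order dates can be moved onto one calendar at a relative loss of $\epsilon$. The size of this calendar is polynomial in $n$, the number of items, $1/\epsilon$ and the logarithm of the range. Finally, exact optimization is NP-hard already with two stages, constant demand and piecewise constant holding costs.

## 1 Introduction

Deterministic lot-sizing has been studied in two ways. Models descending from the Economic Order Quantity allow orders at any instant but keep the data constant. Models descending from the Economic Lot-Sizing problem of Wagner and Whitin (1958) let the data vary but confine orders to a calendar fixed beforehand. Telha and Van Vyve (2014) removed both restrictions for a single item. Their approximation schemes are polynomial in $1/\epsilon$ and ask nothing of the demand and holding rates except integrability and oracle access.

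The basic model with more than one item is the serial system. In discrete time it is solved exactly in polynomial time by a recursion on intervals, much like that of Wagner and Whitin (Zangwill 1969, Love 1972). One might therefore expect continuous time to be as harmless here as it is for one item. We show that it is not, and we determine its price up to a logarithmic factor in the exponent.

An instance has stages $1,\dots,m$ and a horizon $[0,T]$. Stage $\ell$ supplies stage $\ell+1$, and stage $m$ faces a demand rate $d(t)$. Stage $\ell$ has a constant setup cost $K_\ell>0$ and an echelon holding cost rate $h_\ell(t)$. The functions $d$ and $h_\ell$ are nonnegative and integrable.

A *plan* consists of finite sets of order dates
$$0\in S_1\subseteq S_2\subseteq\dots\subseteq S_m\subseteq[0,T).$$
Nesting is the classical normalization: an order not accompanied by an order of the next stage can be postponed at no loss. The dates in $S_\ell$ divide the horizon into *windows*. For each of its windows $[s,t]$, stage $\ell$ pays $K_\ell$ plus
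$$H_\ell(s,t)=\int_s^t h_\ell(u)\int_u^t d(v)\,dv\,du .$$
We write $\mathbf{OPT}$ for the minimum total cost.

For one stage in continuous time, Massonnet (2013) gave a 2-approximation, and Telha and Van Vyve gave their schemes, which also allow a time-varying setup cost. Work on several stages has mostly assumed constant demand (Schwarz 1973, Roundy 1986) or discrete time (Roundy 1993, Levi et al. 2006, Bienkowski et al. 2013). We know of no earlier approximation scheme for two or more stages in continuous time with arbitrary demand. Telha and Van Vyve also ask for lower bounds in their oracle model. Ours concerns several stages and says nothing about a single one.

**Summary.** Section 2 fixes the oracles, the size measure and some notation.

Sections 3 and 4 contain the main result. Section 3 gives an approximation scheme that makes $2^{O(\epsilon^{-1}\log\epsilon^{-1})}(mN)^{O(1)}$ oracle calls, where $N=\mathbf{OPT}/\min_\ell K_\ell$. Section 4 shows that the first factor cannot be made $2^{o(1/\epsilon)}$. This bound is unconditional and allows unlimited computation between calls.

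Section 5 locates the source of the difficulty. Once a dependence on the logarithm of the range of the data is accepted, continuous time reduces to discrete time for a large class of models. Section 6 shows that, unless P = NP, the loss of $\epsilon$ in this reduction cannot be avoided, even for two stages.

## 2 Preliminaries

### 2.1 Oracles

Set $H_\ell(s,t)=0$ for $t\le s$. We count calls to the following two oracles.

**Oracle 1.** Given a set of stages, a date $s_\ell$ for each of them and $c\ge0$, return the last $t\le T$ with $\sum_\ell H_\ell(s_\ell,t)\le c$.

**Oracle 2.** Given $\ell$, $s$ and $t$, return $H_\ell(s,t)$.

Oracle 1 inverts a continuous nondecreasing function of one variable. For $m=1$ it is the first oracle of Telha and Van Vyve with a constant setup cost.

Section 3 uses only that each $H_\ell$ is continuous, nonnegative and superadditive:
$$H_\ell(s,x)+H_\ell(x,t)\le H_\ell(s,t)\qquad(s\le x\le t).\tag{1}$$
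It therefore also applies when the holding cost of a unit depends on its age or its due date.

### 2.2 Size of an instance

We scale costs so that $\min_\ell K_\ell=1$, and put $N=\mathbf{OPT}$. This is the measure used in the first scheme of Telha and Van Vyve. It bounds the number of orders in an optimal plan, but it puts no bound on the range or the oscillation of the rates.

### 2.3 Cutting and gluing plans

An order has *level* $\ell$ if $\ell$ is the first stage that takes part in it. Its setup cost is then
$$w_\ell=K_\ell+\dots+K_m .$$

An *$i$-plan on $[s,t]$* is a finite set of orders in the open interval $(s,t)$, all of level at least $i$. Its cost is the setup cost of these orders plus the holding cost of stages $i,\dots,m$ on $[s,t]$. The dates $s$ and $t$ are free window boundaries for all these stages. A plan for the whole problem is thus a 1-plan on $[0,T]$ together with the initial order, of cost $w_1$.

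We use three operations.

- For $i\le i'$, an $i'$-plan on $[s,t]$ can be *regarded as* an $i$-plan. This adds $H_{[i,i')}(s,t)=\sum_{i\le\ell<i'}H_\ell(s,t)$ to its cost.
- Two $i$-plans on adjacent intervals can be *glued* by an order of level $i$. This adds $w_i$. If one interval is a single point, we just keep the other plan.
- An $i$-plan $P$ on $[s,t]$ can be *restricted* to a subinterval $[a,b]$, giving $P[a,b]$.

If $\omega$ denotes the cost of the order of $P$ at $x$, or $0$ if there is none, then (1) gives
$$\operatorname{cost}(P[s,x])+\omega+\operatorname{cost}(P[x,t])\le\operatorname{cost}(P).\tag{2}$$
As a function of $x$, $\operatorname{cost}(P[s,x])$ is nondecreasing and left-continuous, and it jumps by $\omega$ just after $x$.

## 3 An approximation scheme

Telha and Van Vyve index their dynamic program by cost: for each budget, they record the furthest date it can reach. Nesting this program once per stage takes a number of calls exponential in $m$.

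We avoid this by computing a *reference plan* $\Pi_\ell$ for the stages from $\ell$ on, beginning with the last stage. Each reference plan will be good on every subinterval, up to the cost of a constant number of orders. The search can then stop after about $1/\epsilon$ nested orders and copy the rest from a reference plan. We bound the loss by a shifting argument in the manner of Hochbaum and Maass (1985) and Baker (1994).

Let $0<\epsilon\le1/2$. First, group the stages having the same value of $\lfloor\log_{1+\epsilon}w_\ell\rfloor$. Extending each order to the first stage of its group multiplies its cost by at most $1+\epsilon$, and by (1) it increases no holding cost. We may therefore treat each group as one stage, whose holding function is the sum over the group.

The merged system has optimal cost $\mathbf{OPT}'\le(1+\epsilon)\mathbf{OPT}$. It has $L\le1+\log_{1+\epsilon}N$ stages, because $1\le w_\ell\le N$. We work with it for the rest of the section, and set
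$$k=\lceil1/\epsilon\rceil,\qquad \eta=\frac1{8kL},\qquad\beta=1+4\eta .$$
By convention, the only $(L+1)$-plan is the empty one, of cost $0$, and $\Pi_{L+1}$ is this plan.

Suppose that $\Pi_{i'}$, an $i'$-plan on $[0,T]$, is known for all $i'\ge i$. We define simple plans by induction.

- An $i$-plan is *$0$-simple* if it is a restriction of $\Pi_i$.
- For $j\ge1$, a *$j$-simple* $i$-plan is obtained as follows. Choose $i'\ge i$. Take either one $(j-1)$-simple $i'$-plan or, if $i'\le L$, two of them glued by an order of level $i'$. Regard the result as an $i$-plan.

By induction, restrictions of $j$-simple plans are $j$-simple. Taking $i'=i$ shows that $(j-1)$-simple plans are $j$-simple. Taking $i'=L+1$ shows that a plan without orders is 1-simple.

An *$\ell$-block* is a $k$-simple $(\ell+1)$-plan regarded as an $\ell$-plan. An *$\ell$-chain* is a sequence of $\ell$-blocks glued by orders of level $\ell$. Both notions depend only on $\Pi_{\ell+1},\dots,\Pi_L$.

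**Lemma 3.1.** *Suppose that $\Pi_{\ell+1},\dots,\Pi_L$ have fewer than $n$ orders each. Given $s$ and $c\ge0$, we can compute with $(kL)^{O(k)}mn$ oracle calls a date $\rho(s,c)\ge s$ and an $\ell$-block on $[s,\rho(s,c)]$ of cost at most $(1+\eta)c$, such that:*

*(i) $\rho(s,c)$ is nondecreasing in $s$;*

*(ii) if some $\ell$-block on $[s',t']$ with $s'\le s$ has cost at most $c$, then $\rho(s,c)\ge t'$.*

*Proof.* Let $\delta=\eta/(6(k+1))$. For $i>\ell$ we construct functions $\rho_i^j$ with the same properties for $j$-simple $i$-plans, with the cost bound $(1+3\delta)^jc$.

Let $\rho_i^0(s,c)$ be the last $t$ with $\operatorname{cost}(\Pi_i[s,t])\le c$. Between consecutive orders of $\Pi_i$, this cost is a constant plus one holding term per stage. So $t$ is found by scanning the orders and then calling Oracle 1, with $O(mn)$ calls in all. Properties (i) and (ii) follow from (2).

For $j\ge1$, try every $i'$ with $i\le i'\le L$, and all nonnegative multiples $c_0,c_1,c_2$ of $\delta c$ with
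$$c_0+c_1+c_2+w_{i'}\le(1+3\delta)c .$$
For each trial, compute
$$x=\rho_{i'}^{j-1}(s,c_1),\qquad y=\rho_{i'}^{j-1}(x,c_2),\qquad z=\max\{t\le T:H_{[i,i')}(s,t)\le c_0\}.$$
Glue the two plans at $x$ and restrict the result to $[s,\min(y,z)]$. Also try the variant with a single subplan, in which $i'\le L+1$, the terms $c_2$ and $w_{i'}$ are absent, and $y=x$.

Each trial yields a $j$-simple $i$-plan of cost at most $(1+3\delta)^jc$. Let $\rho_i^j(s,c)$ be the furthest right end obtained. The set of trials does not depend on $s$, so (i) is inherited.

For (ii), we may assume $s<t'$, and then $s'=s$ by restriction. Suppose that the given plan consists of two subplans glued at $x'$. Round $H_{[i,i')}(s,t')$ and the costs of the two subplans up to multiples of $\delta c$. This gives one of our trials. In it, $z\ge t'$. By induction $x\ge x'$, and therefore $y\ge t'$. The case of one subplan is the same.

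One further round, with $i=\ell$, $i'=\ell+1$ and a single $k$-simple subplan, defines $\rho$. Its cost factor is $(1+3\delta)^{k+1}\le e^{\eta/2}\le1+\eta$. The recursion has depth $k+1$ and branching $O(L/\delta^3)$. □

We now construct $\Pi_\ell$. Part (b) below is what allows one reference plan to serve all subintervals.

**Lemma 3.2.** *We can compute an $\ell$-plan $\Pi_\ell$ on $[0,T]$ such that:*

*(a) $\operatorname{cost}(\Pi_\ell)+w_\ell\le\beta(\operatorname{cost}(P)+w_\ell)$ for every $\ell$-chain $P$ on $[0,T]$;*

*(b) $\operatorname{cost}(\Pi_\ell[s,t])\le\beta\operatorname{cost}(P)+15w_\ell$ for every $s<t$ and every $\ell$-chain $P$ on $[s,t]$.*

*For any $P$ as in (a), the computation uses $O(\eta^{-3}(\operatorname{cost}(P)+w_\ell))$ evaluations of $\rho$.*

*Proof.* Write $w=w_\ell$. A *step* has a budget $c\in\{0,\eta w,2\eta w,\dots,w/\eta\}$ and a *price* $c+w$. It leads from a date $s$ to $\rho(s,c)$. We first prove the following claim.

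> (∗) If $P$ is an $\ell$-chain on $[s,t]$, then steps of total price at most $(1+2\eta)(\operatorname{cost}(P)+w)$ lead from any date $\ge s$ to a date $\ge t$.

By adding over the blocks of $P$, it suffices to treat a single block, of cost $e$ say. Cut it from left to right into longest pieces of cost at most $w/\eta$. Each piece but the last, together with the order at its right end if there is one, costs at least $w/\eta$. By (2) there are at most $1+\eta e/w$ pieces, of total cost at most $e$.

Round the cost of each piece up to a budget. By Lemma 3.1(ii), the corresponding steps keep up with the pieces. Their price is at most
$$e+(1+\eta e/w)(1+\eta)w\le(1+2\eta)(e+w).$$
This proves (∗).

All prices are multiples of $\eta w$. Let $T_p$ be the furthest date reached from $0$ at price at most $p$. Then $T_p=0$ for $p<w$, and by Lemma 3.1(i),
$$T_p=\max_{c\le p-w}\rho(T_{p-c-w},c)\qquad(p\ge w).$$
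Evaluate this recursion until $T_p=T$. This gives a cheapest sequence of steps from $0$ to $T$. Let $\Pi_\ell$ be obtained by gluing their blocks. Part (a) and the number of evaluations follow from (∗), since $(1+\eta)(1+2\eta)\le\beta$.

For (b), consider the steps of this sequence whose intervals meet $(s,t)$. Let them cover $[s',t']$ at total price $p$. The plans $\Pi_\ell[s',s]$ and $\Pi_\ell[t,t']$ are blocks, and their costs $e,e'$ are at most $(1+\eta)w/\eta$.

Apply (∗) to the first of these blocks, then to $P$, then to the second. This gives other steps leading from $s'$ to at least $t'$. By Lemma 3.1(i), the rest of the original sequence still reaches $T$ after them. Minimality of the original sequence therefore gives
$$p\le(1+2\eta)(\operatorname{cost}(P)+e+e'+3w).$$
On the other hand, (2) gives $e+\operatorname{cost}(\Pi_\ell[s,t])+e'\le(1+\eta)p$. Hence, using $\eta\le1/8$,
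$$\operatorname{cost}(\Pi_\ell[s,t])\le\beta\operatorname{cost}(P)+3\beta w+4\eta(e+e')\le\beta\operatorname{cost}(P)+15w .\qquad\square$$

It remains to show that chains are nearly optimal.

**Lemma 3.3.** *For every $\ell$ there is an $\ell$-chain $P$ on $[0,T]$ with*
$$\operatorname{cost}(P)+w_\ell\le\beta^{L-\ell}(1+30/k)\,\mathbf{OPT}'.$$

*Proof.* Deleting the stages before $\ell$ from an optimal plan gives an $\ell$-plan $P^*$ with $\operatorname{cost}(P^*)+w_\ell\le\mathbf{OPT}'$.

Arrange its orders in a binary tree. The root is an order of smallest level. It splits $[0,T]$ into two intervals, which are treated recursively. Call every interval met in this process a *tree interval*, including those without orders.

Mark the orders whose depth lies in one residue class modulo $k$. Choose the class so that the marked orders have total setup cost at most $\mathbf{OPT}'/k$.

For a tree interval $I$ whose orders all have level at least $i$, let $\Phi_i(I)$ be the cost of these orders as an $i$-plan on $I$, plus 30 times the setup cost of the marked ones. We prove two statements.

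**(A)** If $j\ge1$ and every downward path of $j$ orders starting at the root of $I$ contains a mark, then some $j$-simple $i$-plan on $I$ costs at most $\beta^{L+1-i}\Phi_i(I)$.

**(B)** If $i\le L$, then some $i$-chain on $I$ costs at most $\beta^{L-i}\Phi_i(I)$.

We use induction on the number of orders in $I$, proving (A) before (B).

If $I$ has no orders, the empty plan proves (A). Otherwise let its root have level $i'\ge i$ and split it into $I_1$ and $I_2$. Then
$$\Phi_i(I)=H_{[i,i')}(I)+w_{i'}+\Phi_{i'}(I_1)+\Phi_{i'}(I_2)+30w_{i'}\cdot\mathbf 1[\text{the root is marked}].$$
If the root is unmarked, then $j\ge2$. Apply (A) with $i'$ and $j-1$ to $I_1$ and $I_2$, and glue the two plans. If the root is marked, glue the restrictions of $\Pi_{i'}$ to $I_1$ and $I_2$. By (B) and Lemma 3.2(b), the restriction to $I_a$ costs at most $\beta^{L+1-i'}\Phi_{i'}(I_a)+15w_{i'}$, for $a=1,2$. Both cases give (A).

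For (B), cut $I$ at its orders of level $i$. The pieces are tree intervals whose orders have level at least $i+1$. Every downward path of $k$ orders contains a mark, so (A) applies to each piece with $i+1$ and $k$. The resulting plans give $i$-blocks, and gluing them proves (B).

The lemma follows from (B) with $I=[0,T]$ and $i=\ell$. □

Algorithm **1** merges the stages, computes $\Pi_L,\dots,\Pi_1$ by Lemma 3.2, and returns $\Pi_1$ together with the initial order.

**Theorem 3.1.** *For every serial system and every $\epsilon\in(0,1/2]$, a plan of cost at most $(1+\epsilon)\mathbf{OPT}$ can be found deterministically with*
$$2^{O(\epsilon^{-1}\log\epsilon^{-1})}(mN)^{O(1)}$$
*oracle calls and arithmetic operations.*

*Proof.* By Lemmas 3.2(a) and 3.3, the plan returned by Algorithm **1** costs at most
$$\beta^L(1+30/k)\,\mathbf{OPT}'\le(1+\epsilon)^2(1+30\epsilon)\,\mathbf{OPT}.$$
The same lemmas show that each $\Pi_\ell$ has $O(N)$ orders and takes $O(N/\eta^3)$ evaluations of $\rho$. By Lemma 3.1, the total work is $(kL)^{O(k)}(mN)^{O(1)}$.

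Now $L=O(k(1+\ln N))$, and $(1+\ln N)^q\le q!\,eN$ for every positive integer $q$. Hence $(kL)^{O(k)}\le k^{O(k)}N$. Dividing $\epsilon$ by a constant completes the proof. □

## 4 A lower bound

We build an instance with many equally good plans, each encoding a number with $r$ digits. We then make one of them cheaper, by a change that is visible only to oracle calls near its order dates. Hiding a local change is a standard device in information-based complexity (Traub and Werschulz 1998). The work lies in showing that no other plan can obtain the same saving, and in making that saving a fraction $\Omega(1/r)$ of the total cost.

### 4.1 A stabbing problem

We are given points $1,\dots,M$ and a family of intervals, each with a positive integer *height*. A *stabbing* assigns nonnegative heights to the points so that every interval contains a point of at least its own height. Its cost is the sum of the assigned heights. This is aggregation with deadlines on a chain, studied by Becchetti et al. (2009).

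Fix integers $B\ge2$ and $r\ge2$. For $0\le j\le r$ put
$$p_j=2^{r+1-j},\qquad W_j=2Bp_j .$$
A *port* of generation $j$ is a row of $B^j$ consecutive points, indexed from $0$. We denote the points of a port $X$ by $x_0<x_1<\cdots$.

Start with two ports of generation $0$, which form a *pair*. For $j=1,\dots,r$, insert a *gadget* between the two ports of every pair of generation $j-1$. A gadget consists of three ports $X,Y,Z$ of generation $j$, in this order. Its pairs of generation $j$ are $(X,Y)$ and $(Y,Z)$.

Pairs of generation $r$ are called *tests*. There are $2^r$ tests. There are $2^{j-1}$ gadgets of generation $j$, each with $p_j$ tests inside it. Number all points $1,\dots,M$ from left to right.

The intervals are the following.

1. Every port of generation $j$ is an interval of height $W_j$.
2. A gadget $(X,Y,Z)$ of generation $j$ has the intervals $(x_u,y_u]$ and $(y_u,z_u]$ for all $u$, of height $W_j$.
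3. Let this gadget lie inside the pair $(A,E)$, and put $n=B^{j-1}$. For $0\le u<n$ and $1\le i\le B$, it has the intervals
$$(a_u,\;x_{u+(i-1)n}]\qquad\text{and}\qquad[z_{u+(B-i)n},\;e_u),$$
both of height $ip_j$.
4. A test $(A,E)$ has, for every $u$, the *test interval* $(a_u,e_u)$ of index $u$ and height $1$.

The intervals of type 3 let a gadget choose a new leading digit by splitting a fixed payment between its two sides. Define
$$C=2W_0+\sum_{j=1}^r2^{j-1}\bigl(3W_j+(B-1)p_j\bigr)=\bigl(8B+(7B-1)r\bigr)2^r .$$

**Lemma 4.1.** *Let $0\le\nu<B^r$. If the test intervals of index $\nu$ are removed, there is a stabbing of cost $C$. It gives height $W_r$ to the point of index $\nu$ in every port of generation $r$.*

*Proof.* In each port of generation $j$, give height $W_j$ to the point of index $\nu\bmod B^j$. This stabs the intervals of types 1 and 2 and the remaining test intervals.

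In a gadget of generation $j$, write $\nu\bmod B^j=u+bn$ with $0\le u<n$ and $0\le b<B$. If $b>0$, give $x_u$ height $bp_j$. If $b<B-1$, give $z_{u+(B-1)n}$ height $(B-1-b)p_j$. The total cost is now $C$.

Consider the interval $(a_{u'},x_{u'+(i-1)n}]$. If $u'<u$, it is stabbed by $a_u$. Otherwise it is stabbed by $x_u$ when $i\le b$, and by $x_{u+bn}$ when $i>b$.

Consider the interval $[z_{u'+(B-i)n},e_{u'})$. If $u'>u$, it is stabbed by $e_u$. Otherwise it is stabbed by $z_{u+(B-1)n}$ when $i\le B-1-b$, and by $z_{u+bn}$ when $i\ge B-b$. □

**Lemma 4.2.** *Every stabbing of the full family costs at least $C+2^r$.*

*Proof.* Draw each point as a vertical segment of its assigned height. In every port of generation $j$, choose as *representative* a point of height at least $W_j$, and erase the lowest $W_j$ units of its segment. Call what remains of all segments the *excess*. We must show that its length is at least $2^r$, plus $(B-1)p_j$ for each gadget of generation $j$.

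Consider a gadget of generation $j$ with representatives $x<y<z$, inside a pair with representatives $a$ and $e$. Its *charge* is the length of excess in
$$\bigl((a,x)\cup(z,e)\bigr)\times(0,W_j/2]\quad\cup\quad(x,z)\times(W_j/2,W_j].$$
The charge of a test with representatives $a,e$ is the length of excess in $(a,e)\times(0,1]$.

These regions are pairwise disjoint. Indeed, since $W_{j+1}=W_j/2$, the regions of all gadgets and tests inside the gadget lie in $(x,y)\times(0,W_j/2]$ or in $(y,z)\times(0,W_j/2]$, according to their side.

Call the gadget *cheap* if its charge is less than $Bp_j=W_j/2$. Call a pair *aligned* if its two representatives have the same index. We claim:

> A cheap gadget has charge at least $(B-1)p_j$. If it lies inside an aligned pair, then both of its own pairs are aligned.

Let $\lambda$ be the largest $i\in\{1,\dots,B\}$ such that a point of $(a,x)$ has height at least $ip_j$, or $0$ if there is none. Define $\mu$ in the same way for $(z,e)$. These two intervals contain no representatives, so the charge is at least $(\lambda+\mu)p_j$. Thus $\lambda+\mu\le B-1$.

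The intervals of type 3 with $i=\lambda+1$ and $i=\mu+1$ give
$$\operatorname{ind}(x)\le\operatorname{ind}(a)+\lambda n,\qquad \operatorname{ind}(z)\ge\operatorname{ind}(e)+(B-1-\mu)n .$$
No point of $(x,z)$ other than $y$ has height $W_j$ or more, since it would contribute $W_j/2$ to the charge. The intervals of type 2 therefore give $\operatorname{ind}(z)\le\operatorname{ind}(y)\le\operatorname{ind}(x)$. Together,
$$\operatorname{ind}(e)+(B-1-\mu)n\le\operatorname{ind}(z)\le\operatorname{ind}(y)\le\operatorname{ind}(x)\le\operatorname{ind}(a)+\lambda n .$$
As $\operatorname{ind}(a)-\operatorname{ind}(e)<n$, this forces $\lambda+\mu=B-1$. If moreover $\operatorname{ind}(a)=\operatorname{ind}(e)$, all the inequalities are equalities. The claim follows.

The pair of generation $0$ is aligned. So a test is aligned whenever all gadgets containing it are cheap. The test interval between its representatives then gives it charge at least $1$.

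Every other test lies in a gadget that is not cheap. Such a gadget pays at least $p_j$ beyond $(B-1)p_j$, which is one unit for each test inside it. □

### 4.2 From stabbing to lot-sizing

Let $w_1>\dots>w_m=1$ be the distinct heights of the intervals, so that $w_1=W_0$ and $m\le3Br$. Create one stage per height, with $K_\ell=w_\ell-w_{\ell+1}$ and $K_m=1$. Put
$$C_0=C+W_0,\qquad\Lambda=C_0+2^r\le19Br2^r,$$
and let $Q$ be $2\Lambda$ times the number of intervals.

The *base instance* has horizon $[0,M+\frac12]$. For each point $j$, a demand of $Q^j$ is spread uniformly over $[j,j+\frac12)$. By a *mass $g$ at $i$* we mean a holding rate of integral $g$, uniform on $[i-\frac12,i)$. For each interval with first point $i$, last point $j$ and height $w_\ell$, add to $h_\ell$ a mass $\Lambda Q^{-j}$ at $i$. All rates are zero elsewhere.

There is no demand just before an integer and no holding cost just after one. Hence moving each order to the nearest integer increases no cost. An order of level $\ell$ then acts as a point of height $w_\ell$.

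If an interval with last point $j$ is not stabbed, its mass costs at least $\Lambda$. If it is stabbed, its mass costs at most $\Lambda Q^{-j}\sum_{j'<j}Q^{j'}\le2\Lambda/Q$. Counting the initial order, Lemma 4.2 gives:
$$\text{every plan for the base instance costs at least }\Lambda.\tag{3}$$

For $2\le\nu<B^r$, *instance $\nu$* differs from the base instance only in $h_m$. In each test $(A,E)$, write $a=a_\nu$. The test interval of index $\nu$ has a mass $g$ at $a+1$, and the one of index $\nu-2$ has the mass $Q^2g$ at $a-1$. Move the first mass to $a$, and also move an amount $Qg$ from $a-1$ to $a$.

The plan of Lemma 4.1 orders at $a$, so it pays nothing for the moved masses. All other masses cost at most $1$ in total. Therefore
$$\text{instance }\nu\text{ has optimal cost at most }C_0+1.\tag{4}$$

Say that a date *touches* $\nu$ if it lies in $[a_\nu-\frac32,a_\nu+1]$ for some test $(A,E)$. A date touches at most three values.

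**Lemma 4.3.** *If neither $s$ nor $t$ touches $\nu$, then $H_m(s,t)$ is the same in instance $\nu$ and in the base instance.*

*Proof.* With $D(u)=\int_0^ud$, we have $H_m(s,t)=\int_s^th_m(u)(D(t)-D(u))\,du$. Each modified region lies wholly inside or wholly outside $[s,t]$. On such a region, the modification preserves $\int h_m$. It changes $\int h_mD$ by $Qg\cdot Q^{a-1}-g\cdot Q^a=0$. □

**Theorem 4.1.** *For every integer $\kappa\ge1$ there is $\gamma>0$ with the following property. Suppose that a possibly randomized algorithm makes at most $f(\epsilon)(mN)^\kappa$ oracle calls on every serial system, and returns a $(1+\epsilon)$-approximate plan with probability at least $1/2$. Then $f(\epsilon)\ge2^{\gamma/\epsilon}$ for all sufficiently small $\epsilon$.*

*Proof.* Take $B=2^{\kappa+2}$ and $r=\lfloor1/(40B\epsilon)\rfloor$. Then $(1+\epsilon)(C_0+1)<\Lambda$. By (4), a successful output on instance $\nu$ costs less than $\Lambda$, and so it has fewer than $\Lambda$ orders. On these instances the algorithm makes at most $q=f(\epsilon)(3Br\Lambda)^\kappa$ calls.

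Fix its random bits and follow its first $q$ calls on the base instance. A call involves $h_m$ through at most one start date and one end date, the latter being the answer in the case of Oracle 1. If neither date touches $\nu$, the answer on instance $\nu$ is the same. For Oracle 2 this is Lemma 4.3. For Oracle 1, the two functions being inverted are nondecreasing and agree in a neighborhood of the answer.

So for all but $6q$ values of $\nu$, the algorithm behaves as on the base instance and returns one and the same plan. By (3) and Lemma 4.3, this plan can succeed on instance $\nu$ only if one of its orders touches $\nu$. It therefore succeeds for at most $3\Lambda$ values.

Averaging over the random bits and over $\nu$ gives
$$6q+3\Lambda\ge(B^r-2)/2 .$$
Since $\Lambda\le19Br2^r$ and $B^r=2^{(\kappa+2)r}$, it follows that $f(\epsilon)\ge2^r$ for large $r$. □

The hard instances have $O(1/\epsilon)$ stages, and their rates range over a factor that is doubly exponential in $1/\epsilon$.

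**Remark.** For the general holding functions allowed in Section 3, such large numbers are not needed. Let $\psi(z)=\min\{1,\max\{0,2z\}\}$ and set
$$H_\ell(s,t)=\Lambda\sum\psi(i-s)\,\psi(t-j),$$
the sum being over the intervals $[i,j]$ of height $w_\ell$. This penalizes serving a demand due at $j$ from an order placed before $i$, as for perishable goods. In instance $\nu$, extend each test interval of index $\nu$ to start at $a_\nu$. Then (3), (4) and Lemma 4.3 still hold. So Theorem 4.1 holds in this model with all values bounded by $2^{O(1/\epsilon)}$.

## 5 A general discretization

With the holding costs of Section 1, a huge range is essential to the lower bound. We show this in a model much wider than serial systems.

There are $m$ items. Item $v$ has nonnegative integrable echelon rates $d_v$ for demand and $h_v$ for holding cost. There is also a continuous setup factor $K:[0,T]\to[1,K_{\max}]$.

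A plan is a nonempty finite sequence of *events* $(x_e,q_e)$, with dates $x_1\le x_2\le\cdots$ in $[0,T)$ and quantity vectors $q_e\in\mathbb R^m_+$. Several events may share a date. The echelon stocks
$$I_v(t)=\sum_{e:\,x_e\le t}q_{e,v}-\int_0^td_v$$
must be nonnegative and vanish at $T$. In addition, the sequence $q=(q_1,q_2,\dots)$ must belong to an arbitrary prescribed set. The cost is
$$\sum_ef_e(q)K(x_e)+\sum_v\int_0^Th_vI_v ,$$
where the functions $f_e\ge1$ are arbitrary.

This covers bills of materials, joint and sequence-dependent setups, batch sizes and the single-item model of Telha and Van Vyve. It does not cover lead times, backlogging or limits on production per unit of time.

Let $A_v(s,t)=\int_s^th_v$ and $D_v=\int_0^Td_v$, and discard items with $D_v=0$. We measure the range of the data by
$$R=2+m\max_vA_v(0,T)D_v .$$
The construction places geometric grids around a rough solution, an idea used for clustering by Har-Peled and Mazumdar (2004).

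**Theorem 5.1.** *For every $n\ge1$ and $\epsilon\in(0,1]$ there is a calendar $G$ with*
$$|G|=O\!\left(\frac{mn\log R}{\epsilon}\Bigl(1+\frac{\log K_{\max}}{\epsilon}\Bigr)\right)$$
*such that every plan with at most $n$ distinct dates can be moved onto $G$, with the same quantities and at most $1+\epsilon$ times the cost. The calendar depends neither on the functions $f_e$ nor on the constraints on $q$. For rational step rates and rational piecewise linear $K$, it is computable in time polynomial in the input length, $n$ and $1/\epsilon$.*

*Proof.* Fix such a plan, of cost $Z\ge1$. Let $H=\sum_vH_v$, where $H_v$ is defined from $h_v$ and $d_v$ as in Section 1. If the plan has no event in $(a,b)$, it pays at least $H(a,b)$ for holding during $[a,b]$.

*A rough partition.* For $\theta=1,2,4,\dots$, divide the horizon from left to right into windows with $\theta\le H\le2\theta$, except that the last window may have a smaller value. Let $Y$ be the first of these partitions with at most $2n+1$ windows. It is found after $O(\log R)$ attempts.

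We claim that the sum $H(Y)$ of $H$ over its windows is at most $8Z$. If $\theta=1$, every window but the last costs the plan at least $1$. Then $H(Y)\le2(Z+1)\le4Z$. If $\theta>1$, the partition for $\theta/2$ has at least $n+1$ windows with $H\ge\theta/2$ and no event in their interior. Then $H(Y)\le2\theta(2n+1)\le8Z$.

*Cells.* Divide each window $[a,b)$ of $Y$ into cells $[g,g')$ such that, for every $v$,
$$A_v(g,g')\le\epsilon\max\Bigl\{\min\bigl(A_v(a,g),A_v(g',b)\bigr),\ \frac1{mD_v}\Bigr\}.\tag{5}$$
For one item, grids growing geometrically from both ends achieve this with $O(\epsilon^{-1}\log R)$ cells. Condition (5) survives subdivision, so we take the common refinement over all items.

*The calendar.* For each cell and each integer $i\ge0$, put into $G$ the first date of the cell at which $K\le(1+\epsilon)^i$, if there is one. This includes the left end of every cell, and gives the stated size.

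Let $\phi(x)$ be the last date of $G$ not after $x$. Then $\phi$ is nondecreasing, $\phi(x)$ lies in the cell of $x$, and $K(\phi(x))\le(1+\epsilon)K(x)$. Move each event from $x_e$ to $\phi(x_e)$. The order of the events is unchanged and no echelon stock decreases, so the plan remains feasible.

*The added holding cost.* Match production to demand, first in, first out. Take a unit of item $v$ that is produced at $x$ and demanded at $t\ge x$, where $x\in[g,g')\subseteq[a,b)$. It costs $A_v(x,t)$, and the move adds at most $A_v(g,g')$.

If $t\ge b$, then $A_v(g',b)\le A_v(x,t)$. If $t<b$, then $A_v(a,g)\le A_v(a,t)$, which is the contribution of this unit to $H(Y)$. Integrating (5) over all units bounds the added holding cost by $\epsilon(Z+H(Y)+1)\le10\epsilon Z$.

The new plan thus costs at most $(1+11\epsilon)Z$, and we rescale $\epsilon$. For explicit data, the windows of $Y$ are found by bisection, and the other dates solve linear equations. □

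Restricting the events to $G$ gives a discrete-time instance with $|G|$ periods and time-varying costs. The two objectives differ by the holding cost of each period's own demand within that period, which is a nonnegative constant. An $\alpha$-approximation for the discrete instance is therefore an $\alpha(1+\epsilon)$-approximation in continuous time, provided that some optimal plan has at most $n$ dates.

We apply this to two known results. Discrete serial systems with time-varying setup and holding costs are solvable exactly in polynomial time (Zangwill 1969). Discrete joint replenishment with constant setup costs and monotone holding costs has a 1.791-approximation (Bienkowski et al. 2013).

**Corollary 5.1.** *Suppose that the rates are rational step functions and that an upper bound $n$ on the number of dates in an optimal plan is given. In time polynomial in the input length, $n$ and $1/\epsilon$, one can obtain:*

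- *a $(1+\epsilon)$-approximation for serial systems, also with a common rational piecewise linear setup factor $K(t)$;*
- *a $(1.791+\epsilon)$-approximation for joint replenishment with constant setup costs.*

## 6 Exact optimization with two stages

We finally show that the first part of Corollary 5.1 has no exact counterpart unless P = NP.

**Theorem 6.1.** *Deciding whether a two-stage serial system has a plan of cost at most a given rational number is NP-hard. This holds with constant demand, rational step holding rates, and an optimal plan whose number of orders is at most the input length.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with sum $A$. It is NP-complete to decide whether they split into two parts of equal cardinality and equal sum (Garey and Johnson 1979). Put $c_i=2+a_i/A\in[2,3]$. Such a split exists exactly when $\sum_i\pm c_i=0$ for some choice of signs. Otherwise every signed sum has absolute value at least $1/A$.

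Take the horizon $[0,n]$, with $d=1$, $K_1=\frac12$, $K_2=\eta$ and $h_2=\eta\varphi$. Here $\eta=1/(\Gamma A^2n^4)$ for a sufficiently large absolute constant $\Gamma$. (We do not normalize the setup costs in this proof.)

Let $p_i=i-1/c_i$. For $i=1,\dots,n$, define $\varphi$ as follows.

- It equals $c_i^2$ within distance $\frac1{100}$ of the date $i-1$.
- It is constant on the *bump* $[p_i-\frac1{10},p_i]$, with the value that makes $\int_{i-1}^{p_i}\varphi=c_i$. This value lies between 19 and 30.

Elsewhere $\varphi=0$. The rate $h_1$ equals $1$, except on the $i$-th bump, where it equals $1-10\eta b_i$. The rationals $b_i=O(1)$ are chosen below, independently of $\eta$.

*Stage 1 orders near the integers.* If its windows have lengths $\tau_j$, stage 1 pays
$$\sum_j\bigl(\tfrac12+\tfrac12\tau_j^2\bigr)+O(\eta n^2)=n+\tfrac12\sum_j(\tau_j-1)^2+O(\eta n^2).$$
Ordering at the integers costs $n+O(\eta n)$ for both stages together. So an optimal plan has $|\tau_j-1|\le1/(200n)$ for all $j$. It therefore has exactly $n$ windows at stage 1, with boundaries $i+\xi_i$, where $|\xi_i|\le\frac1{100}$ and $\xi_0=\xi_n=0$. Put $\Delta_i=\xi_i-\xi_{i-1}$.

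*Stage 2 has a binary choice in each window.* In the $i$-th window $[x,y]$, an additional order at $p$ costs $\eta$ and saves $\eta(y-p)\int_x^p\varphi$.

This saving is below $\eta/4$ before the bump and within $\frac1{50}$ of $y$. It increases along the bump and decreases on the remaining stretch. It is thus largest at $p_i$, where it equals
$$\eta(1-c_i\xi_{i-1})(1+c_i\xi_i).$$
After an order at $p_i$, the remaining holding cost of stage 2 in the window is below $\eta/2$. So two additional orders never pay.

The best choice therefore changes the cost of the window by
$$\eta\min\{0,\ 1-(1-c_i\xi_{i-1})(1+c_i\xi_i)\}=-\tfrac12\eta c_i\bigl(\Delta_i+|\Delta_i|\bigr)+O\bigl(\eta(\xi_{i-1}^2+\xi_i^2)\bigr).$$
Moreover, $H_2(x,y)/\eta$ is a quadratic polynomial in $\xi_{i-1},\xi_i$ with bounded rational coefficients. Hence the optimal cost of stage 2, given $\xi$, is
$$\text{const}+\eta\sum_{i<n}b_i\xi_i-\tfrac12\eta\sum_ic_i|\Delta_i|+O(\eta\|\xi\|^2).$$
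This expansion defines $b_1,\dots,b_{n-1}$, and we set $b_n=0$. The bumps of $h_1$ add a constant and $-\eta\sum_ib_i\xi_i$ to the cost of stage 1, so the linear terms cancel.

*The gap.* Since $\|\xi\|\le n\|\Delta\|$, the total cost is
$$Z_0+\tfrac12\sum_i\bigl(|\Delta_i|-\tfrac12\eta c_i\bigr)^2+O(\eta n^2\|\Delta\|^2),\qquad\text{where }\sum_i\Delta_i=0,$$
and $Z_0$ is a rational number computable in polynomial time. Comparison with $\Delta=0$ shows that $\|\Delta\|=O(\eta\sqrt n)$ at an optimum. The error term is then $O(\eta^3n^3)$.

If a split exists, the choice $\Delta_i=\pm\eta c_i/2$ gives cost $Z_0+O(\eta^3n^3)$. Otherwise, let $s_i=\pm1$ be the sign of $\Delta_i$. Then $|\sum_i(\Delta_i-s_i\eta c_i/2)|\ge\eta/(2A)$. By the Cauchy–Schwarz inequality, the optimal cost is at least
$$Z_0+\frac{\eta^2}{8A^2n}-O(\eta^3n^3).$$
For $\Gamma$ large, the threshold $Z_0+\eta^2/(16A^2n)$ separates the two cases. An optimal plan has at most $2n$ orders. □

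## 7 Open Questions

Theorems 3.1 and 4.1 leave a factor $\log(1/\epsilon)$ in the exponent. In the upper bound it comes from trying polynomially many budgets at each of $k$ nested orders, and we do not know whether this is necessary.

Theorem 3.1 assumes constant setup costs. It would be interesting to allow an arbitrary function $K_\ell(t)$ at each stage, and to replace $N$ by an analogue of the finer size measure $\sigma$ of Telha and Van Vyve.

Finally, we do not know the best approximation ratio for joint replenishment when the number of oracle calls must be polynomial in $m$ and $N$ alone, with no dependence on the range of the data.
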